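\documentclass[11pt, a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=cyan]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\operatorname{poly}}

\title{\textbf{The Price of Rare Success:\\ Log-Value Critics, Optimistic Audits,\\ and a Cube-Root Law}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
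Monte Carlo evaluation of a policy with success probability $P$ costs $1/P$, which can be exponential in the horizon. A bootstrapped log-value critic has been proposed as the remedy, provided that its representation is multiplicatively accurate. We determine how accurate it must be. The dynamics are arbitrary and are accessed through a simulator with resets. We assume only that the relative variance of the value along successful trajectories is bounded, and that \emph{some unknown} linear function of $d$ features is within $\eta$ of the log-value. (i) The value can be estimated to any relative accuracy, and the success-conditioned law can be sampled, at polynomial cost times $\exp(O((\eta^2d\log d)^{1/3}))$. The exponent involves neither the horizon, nor $P$, nor the target accuracy. (ii) Every algorithm needs $\exp(\Omega((\eta^2d)^{1/3}))$ samples, and the cost is polynomial if and only if $\eta=O(\log d/\sqrt d)$. (iii) If the features approximate the value itself within a factor $e^\eta$, the cost is polynomial times $e^{2\eta}$, and this factor is necessary. Both upper bounds follow from one reduction, which uses a particle filter to locate and label the errors of an optimistic critic.
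\end{abstract}

\section{Introduction}

A long reasoning or agent trajectory succeeds only if many decisions go well, so its value is a product of many factors. Li \cite{li2026} computes the consequence on a chain of binary forks: Monte Carlo credit assignment costs the reciprocal of that product. The same paper observes that the product is a sum in log space, and predicts that a bootstrapped, multiplicatively accurate log-value critic escapes the cost. Beyond the chain, the proposal faces a circularity. Small values cannot be measured without a good critic, and the critic cannot be fitted without such measurements. Two questions arise.

\begin{enumerate}[label=(Q\arabic*), leftmargin=*]
\item \textbf{Self-training.} Can a critic produce its own training labels, to multiplicative accuracy, without errors compounding along the horizon?
\item \textbf{Tolerance.} If the best log-linear critic in dimension $d$ is wrong by a factor $e^\eta$, what does it cost to recover the true value?
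\end{enumerate}

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:audit} answers (Q1) for every class of critics that can be learned online without underestimating. Section~\ref{sec:law} answers (Q2): apart from polynomial factors, the cost lies between
\[
\exp\big(\Omega((\eta^2d)^{1/3})\big)\qquad\text{and}\qquad \exp\big(O((\eta^2d\log d)^{1/3})\big),
\]
and it is polynomial exactly when $\eta=O(\log d/\sqrt d)$. Section~\ref{sec:implications} compares log-space with value-space critics.

Two special cases were understood. When an approximate critic is \emph{given}, Sinclair and Jerrum \cite{sinclair1989} boost it to an accurate counter and sampler, and Rohatgi et al.\ \cite{rohatgi2025} carry this to language models. When the critic is unknown but \emph{exactly} linear, Foster, Mhammedi and Rohatgi \cite{foster2025} solve KL-regularized reinforcement learning with resets at a cost polynomial in a token-level coverage coefficient. Theirs is the closest earlier result. For token generation with noiseless rewards it corresponds to our case $\eta=0$; it also covers noisy rewards, and stochastic transitions under an objective different from ours. We treat critics that are both unknown and inexact. Learning the guide of a particle filter is established practice \cite{guarniero2017,heng2020,zhao2024}, but we know of no earlier guarantee of this kind for it. For optimal values with \emph{additive} misspecification, a barrier near $1/\sqrt d$ is known \cite{du2020good,lattimore2020,du2020agnostic}. There the tolerable error is proportional to the target accuracy or to an action gap. Here it depends on neither.

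\section{Setup: Relative Variance Along Successful Trajectories}
\label{sec:setup}

A fixed policy and its environment generate a Markov chain $s_0,\dots,s_T$ on a countable set. A state records its whole history, so a terminal state is a trajectory. It carries an observed reward $R\in[0,1]$. Write $V(s)=\E[R\mid s]$ and $P=V(s_0)>0$. The transition probabilities are unknown. In one \emph{step}, an algorithm selects a state that it has already seen and draws a successor. We want to estimate $P$ to relative accuracy $\varepsilon$, and to sample from
\[
\Q(A)\triangleq \E[R\,\one_A]/P .
\]
For binary rewards, $\Q$ is the law of the trajectory conditioned on success. For token generation with $R=e^{(r-1)/\beta}$, it is the optimal policy for the reward $r\in[0,1]$ under a KL penalty of weight $\beta$.

Let $\sigma^2(s)=\Var(V(s')\mid s)$, where $s'$ is the successor of $s$. Under deterministic transitions this is the policy variance of \cite{li2026}.

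\begin{definition}[Budget]
\label{def:budget}
Put $\kappa(s)\triangleq1+\sigma^2(s)/V(s)^2$ if $V(s)>0$, and $\kappa(s)\triangleq0$ otherwise. A problem has \emph{budget} $K$ if every state $s$ of depth $h<T$ satisfies
\begin{equation}
\sum_{t=h}^{T-1}\E\big[V(s_t)\kappa(s_t)\mid s\big]\;\le\;K\,V(s).
\label{eq:budget}
\end{equation}
\end{definition}

Equivalently, the expected sum of $\kappa$ along a successful continuation is at most $K$. On the chain of \cite{li2026}, with survival probabilities $p_j$,
\[
1/P=\prod_j 1/p_j\qquad\text{while}\qquad K=\sum_j1/p_j .
\]
In general $K=T\sup V(s')/V(s)$ is a valid budget. Dependence on $K$ cannot be avoided, since for $T=1$ and a binary reward we are estimating a Bernoulli mean $1/K$.

\begin{definition}[Approximately log-linear value]
\label{def:loglin}
Each nonterminal state reveals features $\phi(s)\in\Rd$ with $\|\phi(s)\|_2\le1$, and an offset $b(s)\in[-\infty,\infty)$. The problem is \emph{$\eta$-log-linear} if for each $t<T$ there is an unknown $\theta^\star_t\in[-B,B]^d$ such that all states of depth $t$ satisfy
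\begin{equation}
e^{-\eta}V(s)\;\le\;\exp\big(b(s)+\theta_t^\star\cdot\phi(s)\big)\;\le\;e^{\eta}V(s).
\label{eq:loglin}
\end{equation}
\end{definition}

An offset of $-\infty$ marks a visible failure, such as an absorbing wrong branch. Throughout, $d\ge3$ and $B\ge1$, and the algorithm knows $\eta$, $B$ and $K$. Nothing is assumed about Bellman backups of other critics in the class, and no exploratory data are supplied.

\section{An Optimistic Critic Can Be Audited}
\label{sec:audit}

\subsection{Optimism Controls the Variance}

A \emph{critic} is a finite function $U\ge0$ on nonterminal states. It is \emph{optimistic} if $U\ge V$. We use it to guide a standard particle filter \cite{delmoral2004}. Started at a state $s$ of depth $h$ with $n$ particles, the filter builds weighted point sets $\mu_{h+1},\dots,\mu_T$. We write $\mu_t(f)$ for the weighted sum of $f$.

\begin{enumerate}[leftmargin=*]
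\item Let $\mu_{h+1}$ consist of $n$ independent successors of $s$, each of weight $1/n$.
\item For $h<t<T$, repeat the following $n$ times independently to form $\mu_{t+1}$. Select $x$ with probability $\mu_t(\{x\})U(x)/\mu_t(U)$, draw a successor of $x$, and give it weight $\mu_t(U)/(nU(x))$. If $\mu_t(U)=0$, set $\mu_{t+1}=0$.
\end{enumerate}

Call the numbers $\mu_t(U)$, $h<t<T$, the \emph{promises} of the run, and $\mu_T(R)$ its \emph{delivery}.

\begin{lemma}[Bounded promises give accuracy]
\label{lem:filter}
Let $U\ge V$ and $v=V(s)>0$. Then $\E[\mu_t(V)]=v$ for all $t$. Moreover, for $c\ge1$ and any function $0\le f\le R$ on terminal states,
\begin{equation}
\Prob\Big(\text{all promises are}\le cv,\ \text{and}\ \big|\mu_T(f)-\E[f\mid s]\big|>\varepsilon v\Big)\;\le\;\frac{cK}{n\varepsilon^2}.
\label{eq:filter}
\end{equation}
\end{lemma}

\begin{proof}
Appendix~\ref{app:filter}.
\end{proof}

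So an optimistic critic can spoil a large filter only by promising much more than $v$. We cannot compare promises with $v$, which is unknown, but we can compare them with the delivery.

\subsection{A Broken Promise Locates a Mistake}

Fix $\Lambda\ge1$, and call a state $x$ a \emph{mistake} of $U$ if $U(x)>\Lambda V(x)$. For an odd integer $J$ and $\varepsilon\in(0,\frac12]$, take
\begin{equation}
\Gamma=4JT^2\Lambda,\qquad n\ge 64\,\Gamma K/\varepsilon^2 .
\label{eq:params}
\end{equation}
An \emph{audit} of $s$ runs $J$ independent filters from $s$. Let $Z$ be the median delivery, and let $M$ be the largest promise in any run, with $M=0$ if $s$ has depth $T-1$. If $M\le\Gamma Z$, the audit \emph{accepts} and returns $Z$. Otherwise it \emph{rejects}: it takes a set $\mu_t$ whose promise is $M$, and returns a state $x$ drawn with probability $\mu_t(\{x\})U(x)/M$.

\begin{lemma}[Estimate or descend]
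\label{lem:audit}
Let $U\ge V$ and $v=V(s)$.
\begin{enumerate}[label=(\alph*), leftmargin=*]
\item With probability at least $1-e^{-J/8}$ the audit is \emph{sound}, meaning that acceptance implies $M\le8\Gamma v$ and $|Z-v|\le\varepsilon v$, and rejection implies $M>\Gamma v/2$.
\item With probability at most $1/(2T)$ the audit makes a \emph{false step}, meaning that it rejects with $M>\Gamma v/2$ and returns a state that is not a mistake.
\end{enumerate}
\end{lemma}

\begin{proof}
Appendix~\ref{app:audit}.
\end{proof}

A rejection returns a strictly deeper state, and an audit at depth $T-1$ always accepts. Following rejections therefore ends at a state that is probably a mistake and whose value has just been measured accurately. This breaks the circularity: the critic can label one of its own mistakes.

\begin{definition}[Optimistic learner]
\label{def:learner}
A \emph{$(\Lambda,\xi,D)$-learner} maintains a critic $U$ and updates it on examples $(s,y)$. On every sequence of examples with $|y-V(s)|\le\xi V(s)$, its critic stays optimistic, and at most $D$ examples are mistakes of the critic in force when they arrive.
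\end{definition}

The algorithm proceeds in rounds. Each round audits $s_0$, and if that audit accepts, the algorithm outputs its estimate and stops. Otherwise the round audits the returned state, and continues in this way until an audit accepts at some state $s$. The pair $(s,Z)$ is then given to the learner.

\begin{theorem}[Reduction to optimistic learning]
\label{thm:reduction}
Suppose that a problem of budget $K$ has a $(\Lambda,\xi,D)$-learner. Let $0<\varepsilon\le\xi\le\frac12$ and $\delta\in(0,1)$. Put $N=\lceil4D+8\log(2/\delta)\rceil$, and let $J$ be the least odd integer above $8\log(2NT/\delta)$. Run for at most $N$ rounds, the algorithm takes
\begin{equation}
O\big(N\Lambda KT^4J^2/\varepsilon^2\big)
\label{eq:cost}
\end{equation}
steps, and with probability at least $1-\delta$ it outputs $\hat P$ with $|\hat P-P|\le\varepsilon P$. With $N/\varepsilon$ times as many steps, it also outputs a trajectory whose law is within $5\varepsilon+\delta$ of $\Q$ in total variation.
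\end{theorem}

\begin{proof}
Appendix~\ref{app:reduction}.
\end{proof}

Errors do not compound because every label is computed from actual rewards. The critic decides only where samples are spent. Its slack $\Lambda$ is therefore paid once, in sample size, and never enters the labels as bias.

\section{Misspecification Obeys a Cube-Root Law}
\label{sec:law}

\subsection{More Slack Buys Fewer Mistakes}

By~\eqref{eq:cost}, it remains to minimize the product $D\Lambda$. We use optimistic constraint propagation \cite{wen2013} in log space. Let $a=\eta+1/\sqrt d$. Let $\Theta_t$ consist of the $\theta\in[-B,B]^d$ with $|\log y-b(s)-\theta\cdot\phi(s)|\le a$ for all past examples of depth $t$ with $y>0$. At depth $t$, predict
\begin{equation}
U(s)=\exp\Big(b(s)+\eta+\max_{\theta\in\Theta_t}\theta\cdot\phi(s)\Big).
\label{eq:critic}
\end{equation}
Evaluating $U$ is a linear program in $d$ variables. Its mistakes form a triangular system, as in the definition of the eluder dimension \cite{russo2013}. The usual determinant argument bounds such systems only when the diagonal exceeds the entries below it by a factor of about $\sqrt d$, which would give $\Lambda=e^{O(\eta\sqrt d)}$. To go below that scale we pass to tensor powers, as Alon \cite{alon2009} does for perturbed identity matrices and Barvinok \cite{barvinok2014} for polytope approximation.

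\begin{lemma}[Triangular systems]
\label{lem:tri}
Let $1\le k\le d$ be an integer and $W\ge1$. Suppose that $u_1,\dots,u_L,x_1,\dots,x_L\in\Rd$ satisfy $\|u_i\|_2\|x_j\|_2\le W$ for all $i,j$, and
\[
|u_i\cdot x_j|\le1\quad(j<i),\qquad u_i\cdot x_i\ge6\sqrt{d/k}.
\]
Then $L\le2kd^k\log_2W$.
\end{lemma}

\begin{proof}
Appendix~\ref{app:tri}.
\end{proof}

\begin{proposition}[Slack--mistake trade-off]
\label{prop:learner}
On an $\eta$-log-linear problem, and for every integer $1\le k\le d$, rule~\eqref{eq:critic} is a $(\Lambda,\xi,D)$-learner with
\[
\Lambda=\exp\big(14\eta\sqrt{d/k}+12\big),\qquad \xi=\frac1{2\sqrt d},\qquad D=2Tkd^k\log_2(Bd).
\]
\end{proposition}

\begin{proof}
An accurate example with $V(s)>0$ has $|\log y-\log V(s)|\le2\xi=1/\sqrt d$. Hence $\theta^\star_t\in\Theta_t$ at all times, and $U\ge V$. States with $V=0$ have $U=0$ and are never mistakes.

List the mistaken examples of depth $t$. Let $x_i$ be the feature vector of the $i$th, let $\theta_i$ be a maximizer in~\eqref{eq:critic} when it arrives, and put $u_i=(\theta_i-\theta_t^\star)/(2a)$. Both $\theta_i$ and $\theta^\star_t$ satisfy the earlier constraints, so $|u_i\cdot x_j|\le1$ for $j<i$. The inequality $U>\Lambda V$ and~\eqref{eq:loglin} give
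\[
2a\,u_i\cdot x_i>\log\Lambda-2\eta\ge12a\sqrt{d/k}.
\]
Finally, $\|u_i\|_2\le B\sqrt d/a\le Bd$. Apply Lemma~\ref{lem:tri} and sum over $t$.
\end{proof}

\begin{theorem}[Cube-root law, upper bound]
\label{thm:upper}
Let $0\le\eta\le\sqrt d$. On every $\eta$-log-linear problem of budget $K$,
\begin{equation}
\poly\big(d,\,T,\,K,\,1/\varepsilon,\,\log(B/\delta)\big)\cdot\exp\!\Big(16\,(\eta^2d\log d)^{1/3}\Big)
\label{eq:upper}
\end{equation}
steps suffice to estimate $P$ to relative accuracy $\varepsilon$ with probability $1-\delta$, and to sample within total variation $\varepsilon$ of $\Q$. The algorithm solves at most one linear program per step.
\end{theorem}

\begin{proof}
Put $E=(\eta^2d\log d)^{1/3}$ and $k=\max\{1,\lceil E/\log d\rceil\}$. Then $k\le d$, $d^k\le de^{E}$ and $\eta\sqrt{d/k}\le E$. In Proposition~\ref{prop:learner}, $\Lambda=O(e^{14E})$ and $D$ is $e^E$ times a polynomial. Apply Theorem~\ref{thm:reduction} with accuracy $\min\{\varepsilon/6,\xi\}$ and failure probability $\min\{\delta,\varepsilon/6\}$. Up to polynomial factors, estimation costs $D\Lambda$ and sampling costs $D^2\Lambda$.
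\end{proof}

The misspecification $\eta$ need not shrink with $T$ or with $\varepsilon$. The success probability can enter only through $\log B$, which is $\log\log(1/P)$ when the weights have the scale of the log-values.

\subsection{The Cube Root Is Attained}

The hard instances hide one leaf in a binary tree with nearly orthogonal features, following Du et al.\ \cite{du2020good}. The exponent comes from a constraint specific to log-values. To affect $P$, a leaf hidden among $2^m$ must be worth about $2^m$ times as much as the others, so it must stand out by about $m$ in log space. The features must then have inner products at most $\eta/m$. Packing $2^m$ such vectors at random takes dimension $d\approx m\cdot(m/\eta)^2$.

\begin{theorem}[Cube-root law, lower bound]
\label{thm:lower}
Let $m\ge1$, and suppose that $\Rd$ contains $2^m$ unit vectors whose pairwise inner products are at most $\eta/m$ in absolute value. Then there is a family of $\eta$-log-linear problems, with two tokens, deterministic transitions, $T=B=m$ and $K=2m$, on which
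\begin{enumerate}[label=(\alph*), leftmargin=*]
\item estimating $P$ to relative accuracy $1/10$ with probability $2/3$ takes at least $2^m/3$ steps;
\item sampling within total variation $1/4$ of $\Q$ takes at least $2^m/4-1$ steps.
\end{enumerate}
The hypothesis holds whenever $m\le(\eta^2d/3)^{1/3}$. For each integer $j\ge1$, if $d\ge4$ and $\eta\ge j(j+1)\log_2 d/\sqrt d$, it also holds for some $m\le(j+1)\log_2d$ with $2^m\ge\frac12(\sqrt d/2)^{j+1}$.
\end{theorem}

\begin{proof}
Appendix~\ref{app:lower}.
\end{proof}

The two exponents differ by a factor $O((\log d)^{1/3})$. At the boundary of tractability, the last assertion of Theorem~\ref{thm:lower} closes the gap.

\begin{corollary}[Sharp threshold]
\label{cor:threshold}
Let $\eta=\eta(d)$. Estimation on $\eta$-log-linear problems is possible in $\poly(d,T,K,1/\varepsilon,\log(B/\delta))$ steps if and only if $\eta=O(\log d/\sqrt d)$. The same holds for sampling.
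\end{corollary}

\begin{proof}
If $\eta=O(\log d/\sqrt d)$, the exponent in~\eqref{eq:upper} is $O(\log d)$. Otherwise, for every $j$, there are arbitrarily large $d$ with $\eta\ge j(j+1)\log_2d/\sqrt d$. For these, Theorem~\ref{thm:lower} gives problems with $T,K,B\le d$ that require $\Omega_j(d^{(j+1)/2})$ steps. No polynomial dominates these bounds for all $j$.
\end{proof}

\section{Algorithmic Implications}
\label{sec:implications}

\paragraph{Log space versus value space.}
The argument of \cite{li2026} asks for multiplicative accuracy and infers that the critic should be parameterized in log space. The reduction separates these two requirements.

\begin{theorem}[Value-linear critics]
\label{thm:linear}
Replace~\eqref{eq:loglin} by $e^{-\eta}V(s)\le\theta^\star_t\cdot\phi(s)\le e^\eta V(s)$, and suppose that all nonzero values of nonterminal states are at least a known $v_{\min}$. Then both tasks of Theorem~\ref{thm:upper} can be solved in
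\[
e^{2\eta}\cdot\poly\big(d,\,T,\,K,\,\eta,\,1/\varepsilon,\,\log(B/(\delta v_{\min}))\big)
\]
steps. The coefficient $2$ in the exponent cannot be reduced.
\end{theorem}

\begin{proof}
Appendix~\ref{app:linear}.
\end{proof}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{A critic within a factor $e^\eta$ of $V$ \dots} & \textbf{Worst-case cost, up to polynomial factors}\\
\midrule
is not assumed to exist & $1/P$\\
is given & $e^{2\eta}$ (Thm.~\ref{thm:reduction} with $D=0$)\\
is linear in $d$ features & $e^{2\eta}$ (Thm.~\ref{thm:linear})\\
is log-linear in $d$ features & $\exp\widetilde\Theta\big((\eta^2d)^{1/3}\big)$ (Thms.~\ref{thm:upper}, \ref{thm:lower})\\
\bottomrule
\end{tabular}
\end{center}

Multiplicative accuracy is what removes $1/P$. For linear critics, the boosting of \cite{sinclair1989} needs only that a polynomial-factor approximation \emph{exist} in the span. The log parameterization represents products compactly, and pays for this with a lower tolerance for error.

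\paragraph{Temporal-difference errors are not enough.}
In the tree of Appendix~\ref{app:lower}, replace the features by the single feature $\phi(s)=m^{-1}\log(2^mV(s))$. The problem is now exactly log-linear, and Theorem~\ref{thm:upper} solves it in $\poly(m)$ steps. Yet the critic with weight zero has no temporal-difference error on any transition except the one into the hidden leaf. Consider a method that starts from this critic, samples from the policy with or without the critic's guidance, and updates only in response to such errors. It does not move until it meets that leaf by chance.

\paragraph{Shared weights.}
The upper bounds apply unchanged when one parameter vector serves all depths. Among bounds polynomial in $K$, the cube root remains necessary. Take $m$ divisible by a constant $j$, and merge the hard tree into $j$ steps of $m/j$ tokens each, so that $K\le j2^{m/j}$. Give each step its own block of $\lfloor d/j\rfloor$ coordinates. One parameter vector now suffices, $m$ can be of order $(\eta^2d/j)^{1/3}$, and the cost is still $2^m/3$. For $j\ge2C$, this exceeds $K^C$ by a factor $\Omega(2^{m/2})$.

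\paragraph{Scope.}
The algorithm uses resets, and we have not optimized its polynomial factors. Definition~\ref{def:loglin} requires states of value zero to be marked, whereas Theorem~\ref{thm:linear} does not. The marks cannot simply be dropped: a binary tree with reward $1$ at one leaf and $0$ elsewhere satisfies~\eqref{eq:loglin} on its states of positive value with a constant feature, and finding that leaf takes exponentially many steps. We also assume~\eqref{eq:budget} at every state, because audits descend into regions that successful trajectories avoid. We do not know whether a budget at the root alone suffices.

\section{Conclusion}

A learned critic can replace the product $\prod_j1/p_j$ by the sum $\sum_j1/p_j$, and the replacement extends to arbitrary dynamics through the budget $K$. An optimistic critic either yields an accurate estimate or leads to one of its own mistakes at a state where the true value can be measured. For log-linear critics, the remaining superpolynomial cost depends on $\eta^2d$ through a cube root, up to a logarithmic factor in the exponent. It disappears exactly when $\eta=O(\log d/\sqrt d)$, however long the horizon and however rare the success.

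\clearpage
\appendix

\section{Proof of Lemma~\ref{lem:filter}}
\label{app:filter}

\begin{proof}
Let $\mathcal F_t$ be the history of the filter through $\mu_t$.

\emph{Step 1: unbiasedness.} Let $g\ge0$ vanish wherever $V$ does. Then $\bar g(x)=\E[g(x')\mid x]$ vanishes wherever $V$ does, and hence wherever $U$ does. If $\mu_t(U)>0$,
\[
\E[\mu_{t+1}(g)\mid\mathcal F_t]=\sum_{x:\,U(x)>0}\frac{\mu_t(\{x\})U(x)}{\mu_t(U)}\cdot\frac{\mu_t(U)}{U(x)}\,\bar g(x)=\mu_t(\bar g).
\]
If $\mu_t(U)=0$, the first and last expressions are both zero. By induction, $\E[\mu_t(g)]=\E[g(s_t)\mid s]$. Taking $g=V$ proves the first claim.

\emph{Step 2: one-step variance.} Let $V_f(x)=\E[f\mid x]\le V(x)$. By Step 1, $X_h=V_f(s)$ and $X_t=\mu_t(V_f)$ for $t>h$ form a martingale. Since $\E[V_f(x')^2\mid x]\le\E[V(x')^2\mid x]=V(x)^2\kappa(x)$, we have $\Var(X_{h+1})\le v^2\kappa(s)/n$. For $h<t<T$ the $n$ draws are conditionally independent, so
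\[
\Var(X_{t+1}\mid\mathcal F_t)\le\frac{\mu_t(U)}n\sum_{x:\,U(x)>0}\mu_t(\{x\})\frac{V(x)^2\kappa(x)}{U(x)}\le\frac{\mu_t(U)}n\,\mu_t(V\kappa).
\]
The last inequality uses $U\ge V$.

\emph{Step 3: stopping.} Let $I_t$ indicate that all promises through time $t$ are at most $cv$, with $I_h=1$. Put $Y=\sum_{t=h}^{T-1}I_t(X_{t+1}-X_t)$. The increments are orthogonal, so Steps 1 and 2 and~\eqref{eq:budget} give
\[
\E[Y^2]\le\frac{cv}n\sum_{t=h}^{T-1}\E[V(s_t)\kappa(s_t)\mid s]\le\frac{cKv^2}{n}.
\]
When all promises are at most $cv$, we have $Y=\mu_T(f)-\E[f\mid s]$. Chebyshev's inequality gives~\eqref{eq:filter}.
\end{proof}

\section{Proof of Lemma~\ref{lem:audit}}
\label{app:audit}

\begin{proof}
If $v=0$, every particle has value zero and $Z=0$. The audit accepts exactly when $M=0$, and otherwise returns a state with $U>0=V$. Both claims follow. Assume now that $v>0$.

\emph{(a) Soundness.} Call a run \emph{good} if two conditions hold: its delivery is at most $8v$; and either some promise of the run exceeds $8\Gamma v$, or its delivery is within $\varepsilon v$ of $v$. The first fails with probability at most $1/8$ by Markov's inequality. The second fails with probability at most $8\Gamma K/(n\varepsilon^2)\le1/8$ by Lemma~\ref{lem:filter}. By Hoeffding's inequality, a majority of the runs are good with probability at least $1-e^{-J/8}$. On this event the median satisfies $Z\le8v$, and
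\[
M\le8\Gamma v\quad\Longrightarrow\quad|Z-v|\le\varepsilon v .
\]
If the audit accepts, then $M\le\Gamma Z\le8\Gamma v$, so $Z$ is accurate. If $M\le\Gamma v/2$, then $Z\ge(1-\varepsilon)v\ge v/2$, so the audit accepts.

\emph{(b) False steps.} Write $\mu^j_t$ for the sets of run $j$. Condition on the runs, and suppose that the audit rejects with $M>\Gamma v/2$, attained by the set $\mu$. The returned state is not a mistake with probability
\[
\frac{\mu\big(U\one_{\{U\le\Lambda V\}}\big)}{M}\le\frac{\Lambda\,\mu(V)}{M}\le\frac{2\Lambda}{\Gamma v}\sum_{j,t}\mu^j_t(V).
\]
The sum has at most $JT$ terms, each of mean $v$. A false step therefore has probability at most $2JT\Lambda/\Gamma=1/(2T)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:reduction}}
\label{app:reduction}

\begin{proof}
\emph{Step 1: cost.} Take the least $n$ allowed by~\eqref{eq:params}. A round contains at most $T$ audits, each of at most $JnT$ steps. This gives~\eqref{eq:cost}.

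\emph{Step 2: soundness.} For the analysis, halt the algorithm after its first unsound audit. Until then all examples are $\xi$-accurate, so $U\ge V$, and Lemma~\ref{lem:audit} applies to each audit conditionally on the past. Some audit is unsound with probability at most $NTe^{-J/8}\le\delta/2$.

\emph{Step 3: progress.} Call a round \emph{spoiled} if it contains a false step. A round that is never executed is not spoiled. Given the past, each round is spoiled with probability at most $1/2$. By the Azuma--Hoeffding inequality, more than $N/4\ge D$ of the $N$ rounds are unspoiled, except with probability $e^{-N/8}\le\delta/2$.

Suppose that this holds and that all audits are sound. If the root never accepted, each unspoiled round would end at the state returned by its last rejection, and that state would be a mistake. The learner would receive more than $D$ mistakes, contrary to Definition~\ref{def:learner}. So the root accepts, and soundness gives $|\hat P-P|\le\varepsilon P$.

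\emph{Step 4: sampling.} Use $n'=\lceil16\Gamma KN/\varepsilon^3\rceil$ particles in audits of the root. Since $N\ge4$, this satisfies~\eqref{eq:params}, and $n'\le nN/\varepsilon$. When the root accepts, take the set $\mu_T$ of the first run, and output a trajectory drawn from $\nu(A)=\mu_T(R\one_A)/\mu_T(R)$. If $\nu$ is undefined, or the root never accepts, output any trajectory.

Fix a set $A$ of trajectories. Apply Lemma~\ref{lem:filter} with $c=8\Gamma$, and with both $f=R$ and $f=R\one_A$, to the first run of each of the at most $N$ root audits. The probability that any of the events in~\eqref{eq:filter} occurs is at most $2N\cdot8\Gamma K/(n'\varepsilon^2)\le\varepsilon$. In a sound accepted audit of the root, all promises are at most $8\Gamma P$. Hence, with probability at least $1-\delta-\varepsilon$, the root accepts and
\[
|\mu_T(R)-P|\le\varepsilon P,\qquad|\mu_T(R\one_A)-P\,\Q(A)|\le\varepsilon P .
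\]
These imply $|\nu(A)-\Q(A)|\le2\varepsilon/(1-\varepsilon)\le4\varepsilon$. Taking expectations, the probability that the output lies in $A$ is within $5\varepsilon+\delta$ of $\Q(A)$. The set $A$ was arbitrary.
\end{proof}

\section{Proof of Lemma~\ref{lem:tri}}
\label{app:tri}

\begin{proof}
Rescale so that $\|x_i\|_2\le1$ and $\|u_i\|_2\le W$. The tensor powers $X_i=x_i^{\otimes k}$ and $Y_i=u_i^{\otimes k}$ satisfy $Y_i\cdot X_j=(u_i\cdot x_j)^k$. They lie in the space of symmetric tensors, whose dimension $r=\binom{d+k-1}{k}$ obeys $2\le r\le\min\{d^k,(2ed/k)^k\}$. In particular,
\[
(Y_i\cdot X_i)^2\ge(36d/k)^k\ge6r .
\]
On this space define the positive definite matrices
\[
G_0=W^{-2k}I,\qquad G_i=\Big(1-\frac1r\Big)G_{i-1}+\frac1rX_iX_i^\top .
\]
Each $G_i$ is a convex combination of $G_0$ and the $X_jX_j^\top$ with $j\le i$. It follows that $G_i\preceq I$ and $Y_i^\top G_{i-1}Y_i\le1$. By Cauchy--Schwarz, $X_i^\top G_{i-1}^{-1}X_i\ge(Y_i\cdot X_i)^2\ge6r$. The matrix determinant lemma now gives
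\[
\frac{\det G_i}{\det G_{i-1}}=\Big(1-\frac1r\Big)^{r-1}\Big(1-\frac1r+\frac{X_i^\top G_{i-1}^{-1}X_i}{r}\Big)\ge\frac6e>2 .
\]
Thus $2^LW^{-2kr}\le\det G_L\le1$, so $L\le2kr\log_2W\le2kd^k\log_2W$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
\emph{Step 1: the family.} States are binary strings of length at most $m$, and the policy appends a fair bit. In the null problem every leaf has reward $2^{-m}$. In problem $w\in\{0,1\}^m$, the leaf $w$ has reward $1$ instead. In all problems, $b\equiv-m\log2$, and the nonterminal states of each depth receive distinct vectors from the given collection, assigned independently of $w$.

The null problem is exactly log-linear with $\theta^\star_t=0$. In problem $w$, a state that is not a prefix of $w$ has value $2^{-m}$. The prefix $w_{\le t}$ has value $2^{-m}e^{h_t}$ for some $h_t\in[0,m\log2]$. The parameter $\theta^\star_t=h_t\,\phi(w_{\le t})$ lies in $[-m,m]^d$. It is exact at that prefix, and its log-error at every other state of depth $t$ is at most $h_t\eta/m\le\eta$. Finally, $V(s')\le2V(s)$ gives $\kappa\le2$, so $K=2m$ is a valid budget.

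\emph{Step 2: indistinguishability.} Run an algorithm with the same randomness on the null problem and on problem $w$. The two runs agree until the leaf $w$ is observed. The null value is $2^{-m}$, and the value of problem $w$ is $2^{-m}(2-2^{-m})\ge\frac32\,2^{-m}$. For an estimator as in (a), the event $\hat P\le1.1\cdot2^{-m}$ has probability at least $2/3$ in the first run and at most $1/3$ in the second. The null run must therefore observe $w$ with probability at least $1/3$. A step reveals at most one leaf, so summing over $w$ proves (a).

In problem $w$ we have $\Q(\{w\})\ge1/2$, so a sampler as in (b) outputs $w$ with probability at least $1/4$. The null run must then observe or output $w$ with probability at least $1/4$. Summing over $w$ proves (b). Both arguments remain valid if the algorithm knows all features and may query any leaf directly.

\emph{Step 3: random vectors.} Draw $2^m$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality and a union bound, the probability that some inner product exceeds $\eta/m$ in absolute value is less than $4^m\exp(-d\eta^2/(2m^2))$. This is less than $1$ when $3m^3\le\eta^2d$.

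\emph{Step 4: polynomial graphs.} We use the construction of DeVore \cite{devore2007}. By Bertrand's postulate there is a prime $q\in[\sqrt d/2,\sqrt d]$. To each of the $q^{j+1}$ polynomials of degree at most $j$ over $\mathbb F_q$, assign $q^{-1/2}$ times the indicator of its graph in $\mathbb F_q^2$. These are unit vectors in dimension $q^2\le d$, and their pairwise inner products lie in $[0,j/q]$. Take $m=\lfloor(j+1)\log_2q\rfloor$. Then $q^{j+1}/2\le2^m\le q^{j+1}$, and
\[
m\cdot\frac jq\le\frac{j(j+1)\log_2d}{\sqrt d}\le\eta . \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}

\begin{proof}
\emph{The learner.} Put $\rho=e^\eta$, $\xi=\frac12$ and $\Lambda=18\rho^2\sqrt d$. Let $\Theta_t$ consist of the $\theta\in[-B,B]^d$ with $|\theta\cdot\phi(s)|\le2\rho y$ for all past examples of depth $t$. Accurate examples have $V(s)\le2y$, so $\theta^\star_t\in\Theta_t$. Hence $\bar U(s)=\rho\max_{\theta\in\Theta_t}\theta\cdot\phi(s)\ge V(s)$. Predict $U=\bar U$ if $\bar U\ge v_{\min}$, and $U=0$ otherwise. In the second case $V=0$, so $U$ is optimistic.

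\emph{Its mistakes.} List the mistaken examples $(s^i,y_i)$ of depth $t$, with maximizers $\theta_i$. Put
\[
\omega_i=\max\{V(s^i),\,v_{\min}/\Lambda\},\qquad x_i=\phi(s^i)/\omega_i,\qquad u_i=\theta_i/(3\rho).
\]
For $j<i$ we have $|\theta_i\cdot\phi(s^j)|\le2\rho y_j\le3\rho\omega_j$, so $|u_i\cdot x_j|\le1$. A mistake has $U(s^i)>\Lambda V(s^i)$ and $U(s^i)\ge v_{\min}$. Therefore $U(s^i)\ge\Lambda\omega_i$, and $u_i\cdot x_i\ge\Lambda/(3\rho^2)=6\sqrt d$. Lemma~\ref{lem:tri} with $k=1$ gives $D=2Td\log_2(B\sqrt d\,\Lambda/v_{\min})$. Both costs in Theorem~\ref{thm:reduction} are linear in $\Lambda$, which proves the upper bound.

\emph{Optimality.} In the family of Appendix~\ref{app:lower}, all values lie in $[2^{-m},1]$. The constant critic $2^{-m/2}$ is within a factor $e^\eta=2^{m/2}$ of them, and it needs only one constant feature. Step 2 of that appendix then gives a cost $\Omega(2^m)=\Omega(e^{2\eta})$ for both tasks, while $T$, $K$ and $\log(1/v_{\min})$ are $O(\eta)$.
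\end{proof}

\end{document}
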